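# Propagation-Separation with Weights Computed from the Same Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The propagation-separation (PS) procedure of Polzehl and Spokoiny (2006) repeatedly reweights one sample, using its own earlier estimates. Its propagation and oracle theorems assume that the weights are independent of that sample. We prove these properties without this assumption, for thresholds of the same logarithmic order and for adaptation kernels that are analytic at zero, including the default kernels of the procedure. For non-Gaussian families the initial neighborhoods must have at least logarithmic size. The conclusion is also stronger. Under homogeneity, the PS estimate differs from the nonadaptive one by only $O(1/\log n)$ standard errors at every step. This removes the logarithm from the root-$n$ result and yields asymptotic efficiency. An example shows that some regularity of the kernel is necessary.

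*Keywords:* adaptive weights, local likelihood, propagation, efficiency, tree expansion

*AMS Subject Classification:* 62G05, Secondary: 62G08, 62G20

## 1 Introduction

Adaptive weights smoothing estimates a parameter function by local averages over growing neighborhoods. An observation is downweighted when the current estimate at its location disagrees with the estimate at the center. Polzehl and Spokoiny (2006), cited below as PS2006, developed the method for exponential families. Their main result is the "propagation" property (Theorems 5.1 and 5.4 there): where the parameter is nearly constant, little downweighting takes place. Their oracle bound and rate of estimation rest on it.

The proof in PS2006 uses Assumption S0, which says that the weights are independent of the observations. The procedure does not satisfy this assumption. Nor is it enough to show that the weights are nearly nonadaptive. A small fixed relative change of the weights, if correlated with the noise, can cause a bias of constant order.

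Becker and Mathé (2013) and Becker (2013) avoid S0 for the procedure without memory step. They assume instead that the quantiles of the normalized loss of the adaptive estimate do not increase during iteration, and they check this by simulation. Belomestny and Spokoiny (2007) aggregate estimates whose localizing weights are deterministic. For clustering with weights in $\{0,1\}$, propagation is proved by Efimov, Adamyan and Spokoiny (2019). There the weights equal the nonadaptive ones with high probability. The same simplification is available for PS if its kernels are constant near zero. It is not available for the kernels $e^{-u}\mathbf 1(u\le5)$ and $(1-u)_+$ of PS2006, where the weights are perturbed at every step.

This paper analyzes that dependence directly, and obtains the following results.

- Propagation, the oracle bound and the rate of estimation hold without S0. The design conditions are those of PS2006, and the location kernel need not be smooth.
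- The PS estimate agrees to first order with a linear estimate. In the homogeneous case PS2006 bound the loss by a multiple of $\log(n)/n$. We obtain the quadratic risk $(1+o(1))/(nI(\theta))$, where $I$ is the Fisher information.
- S0 cannot simply be deleted from the statements of PS2006. Their conclusion holds for the kernel $\exp(-u^\gamma)$ with $\gamma=1$, and can fail for every $\gamma<1$.

The proof expands the estimate in powers of the noise, with terms indexed by trees. Such expansions are used for other iterative algorithms by Bayati, Lelarge and Montanari (2015) and Jones and Pesenti (2024). The idea of truncating at logarithmic order and approximately inverting the linearized equation appears in Deng and Hani (2023). Our counting lemma combines the entropy method, see Friedgut (2004), with the scale-by-scale choice of a spanning tree used for Feynman graphs, see Rivasseau (1991). The new ingredient is a norm on the expansions in which the PS recursion stays bounded, uniformly in the number of steps.

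Sections 2 and 3 recall the model and the procedure. Section 4 states the main theorem and derives its consequences. Section 5 gives the bounds for tree polynomials, and Section 6 proves the main theorem.

## 2 Local likelihood estimation

Let $X_1,\dots,X_n$, $n\ge2$, be fixed points of a space with metric $\rho$. The observations $Y_i$ are independent. They follow a nondegenerate exponential family with densities $p(y)e^{\upsilon y-D(\upsilon)}$, parametrized by the mean $\theta=D'(\upsilon)$. Write $\theta_i=EY_i$ and $\varepsilon_i=Y_i-\theta_i$.

**(A1)** All $\theta_i$ lie in a compact interval $\Theta$, contained in the image under $D'$ of the interior of $\{D<\infty\}$.

This covers the Gaussian, Bernoulli, Poisson and exponential models. The Kullback-Leibler divergence is $\mathcal K(t,t')=\int_t^{t'}(y-t)I(y)\,dy$. It is convex in $t$. At boundary values it is extended in the usual way and may be infinite.

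The function $D$ is analytic and $D''>0$. Hence there is $r>0$ such that $\mathcal K$ is holomorphic near $\Theta_r\times\Theta_r$, where $\Theta_r=\{t\in\mathbb C:\operatorname{dist}(t,\Theta)\le r\}$. On this set
$$|\mathcal K(t,t')|\le C|t-t'|^2,\qquad |\partial_t\mathcal K(t,t')|\le C|t-t'|. \tag{2.1}$$
By convexity, for real $t$ and real $t'\in\Theta_{r/2}$,
$$\mathcal K(t,t')\ge c\min\{|t-t'|,r/2\}^2. \tag{2.2}$$
Cauchy's estimates for $D$ give a constant $c_*\ge1$ such that the cumulants of the noise satisfy
$$|\operatorname{cum}_l(\varepsilon_i)|\le l!\,c_*^l,\qquad l\ge2. \tag{2.3}$$
Also, $P(|\varepsilon_i|>Cx)\le2e^{-x}$ for $x\ge1$. In the Gaussian case we take $r=\infty$, and the cumulants of order $l\ge3$ vanish.

We use one result of PS2006, which does not involve S0.

**Theorem 2.1** (PS2006, Theorem 2.1). *Let $\theta_i\equiv\theta$, and let $w_j\in[0,1]$ be deterministic with $N=\sum_jw_j>0$. Then for all $x>0$,*
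$$P\Big(N\mathcal K\big(N^{-1}\textstyle\sum_jw_jY_j,\theta\big)>x\Big)\le2e^{-x}.$$

## 3 The propagation-separation procedure

Let $h^{(k)}=a^kh^{(0)}$ for $0\le k\le k^*$, where $a>1$ and $k^*\le n$. Let $K_{\rm loc}$ be nonnegative, nonincreasing and supported on $[0,1]$, with $K_{\rm loc}(0)=1$. Put
$$\bar w_{ij}^{(k)}=K_{\rm loc}\big(|\rho(X_i,X_j)/h^{(k)}|^2\big),\qquad \bar N_i^{(k)}=\sum_j\bar w_{ij}^{(k)},\qquad U_i^{(k)}=\{j:\bar w_{ij}^{(k)}>0\}.$$
The main theorem uses only that these weights are symmetric, lie in $[0,1]$, equal one on the diagonal and do not decrease with $k$.

The procedure starts from $N_i^{(0)}=\bar N_i^{(0)}$ and $\hat\theta_i^{(0)}=\sum_j\bar w_{ij}^{(0)}Y_j/\bar N_i^{(0)}$. At step $k\ge1$ it computes
$$w_{ij}^{(k)}=\bar w_{ij}^{(k)}K_{\rm st}\big(\lambda^{-1}N_i^{(k-1)}\mathcal K(\hat\theta_i^{(k-1)},\hat\theta_j^{(k-1)})\big),$$
$$\tilde N_i^{(k)}=\sum_jw_{ij}^{(k)},\qquad \tilde\theta_i^{(k)}=\sum_jw_{ij}^{(k)}Y_j\big/\tilde N_i^{(k)}.$$
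The "memory" step then sets
$$\eta_i=(1-\eta_0)K_{\rm me}\big(\tau^{-1}\bar N_i^{(k)}\mathcal K(\tilde\theta_i^{(k)},\hat\theta_i^{(k-1)})\big),$$
$$\hat\theta_i^{(k)}=\eta_i\tilde\theta_i^{(k)}+(1-\eta_i)\hat\theta_i^{(k-1)},\qquad N_i^{(k)}=\eta_i\tilde N_i^{(k)}+(1-\eta_i)N_i^{(k-1)}.$$
The final estimate is $\hat\theta_i=\hat\theta_i^{(k^*)}$.

Let $\bar\theta_i^{(k)}$ be the linear estimate obtained with $K_{\rm st}\equiv K_{\rm me}\equiv1$. For $\eta_0=0$, the case analyzed in PS2006, it is the local maximum likelihood estimate with weights $\bar w_{ij}^{(k)}$.

## 4 Properties of the PS estimate

### 4.1 Propagation under local homogeneity

The next three conditions correspond to those with the same labels in PS2006. The nested sets are as in their Corollary 5.5.

**(A2)** For some $\nu_1$ with $0\le\eta_0<\nu_1\le1$, we have $\bar N_i^{(k-1)}\ge\nu_1\bar N_i^{(k)}$ for all $i$ and $k\ge1$.

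**(A3)** For some $\omega\ge1$, we have $\bar N_i^{(k)}\le\omega^2\bar N_j^{(k)}$ whenever $\bar w_{ij}^{(k)}>0$.

**(A4)** The index sets $\mathcal U^{(k)}$, which may be empty, satisfy $U_i^{(k)}\subseteq\mathcal U^{(k-1)}$ for $k\ge1$ and $i\in\mathcal U^{(k)}$. For some $\Delta\ge0$,
$$|\theta_j-\theta_i|\le\Delta\,(\bar N_i^{(k)})^{-1/2},\qquad k\ge0,\quad i\in\mathcal U^{(k)},\quad j\in U_i^{(k)}.$$

Under homogeneity we take $\Delta=0$ and $\mathcal U^{(k)}=\{1,\dots,n\}$. Local homogeneity in the sense of PS2006 means $\Delta^2=O(\log n)$. In place of S0 we impose a condition on the kernels.

**(K)** $K_{\rm st}$ and $K_{\rm me}$ are measurable maps from $[0,\infty]$ to $[0,1]$ that equal one at zero. On some interval $[0,u_0]$, $u_0>0$, each agrees with a convergent power series.

Put $N_0=\min_i\bar N_i^{(0)}\ge1$. Let $N_*=\infty$ in the Gaussian model and $N_*=N_0$ otherwise. Define
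$$\Lambda=\min\{\lambda,\tau,N_*\}.$$
Unless stated otherwise, the constants $C,c,C_0,c_0,\dots$ depend only on the family, $\Theta$, $K_{\rm st}$, $K_{\rm me}$, $\nu_1$, $\omega$ and $\eta_0$.

**Theorem 4.1.** *Assume A1–A4 and K. There are constants $C_0,C$ with the following property. Let $x\ge1$, put $y=x+\Delta^2+\log n$, and suppose that $\Lambda\ge C_0y$.*

*(i) With probability at least $1-e^{-x}$, simultaneously for all $k$ and all $i\in\mathcal U^{(k)}$,*
$$\bar N_i^{(k)}|\hat\theta_i^{(k)}-\theta_i|^2\le Cy,\qquad \bar N_i^{(k)}\mathcal K(\hat\theta_i^{(k)},\theta_i)\le Cy,$$
*and, for $k\ge1$ and all $j$,*
$$w_{ij}^{(k)}\ge(1-Cy/\Lambda)\,\bar w_{ij}^{(k)},\qquad N_i^{(k)}\ge(1-\eta_0-Cy/\Lambda)\,\bar N_i^{(k)}.$$

*(ii) For every $k$ and every $i\in\mathcal U^{(k)}$,*
$$P\left((\bar N_i^{(k)})^{1/2}\,\big|\hat\theta_i^{(k)}-\bar\theta_i^{(k)}\big|>\frac{C(x+\Delta^2)^{3/2}}{\Lambda}\right)\le e^{-x}.$$

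The proof is in Section 6. With $x$ of order $\log n$, part (i) gives the conclusions of Theorems 5.1 and 5.4 and Corollaries 5.3 and 5.5 of PS2006, with different constants. Part (ii) has no counterpart there. Its numerator involves neither $\log n$ nor the number of steps.

**Remark 4.1.** The logarithmic orders of $\lambda$ and $N_*$ cannot be lowered in (i). Let $X_i=i$, let $\theta_i$ be constant, let $K_{\rm st}$ have compact support, and let step one reach adjacent points.

In the Gaussian model with $U_i^{(0)}=\{i\}$, the statistics $\mathcal K(Y_{2l-1},Y_{2l})$ are independent $\chi_1^2$ variables. Their maximum is about $2\log n$. So $\lambda=o(\log n)$ produces zero weights with probability tending to one.

In the Bernoulli model with $h^{(0)}=o(\log n)$, some initial window contains only zeros with probability tending to one. Then $\hat\theta_j^{(0)}=0<\hat\theta_i^{(0)}$ for some adjacent pair, whose penalty is infinite.

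### 4.2 Risk bound and efficiency

**Corollary 4.2.** *Assume A1–A4 and K, and let $\Lambda\ge C_1(\Delta^2+\log n)$ with $C_1$ sufficiently large. Then for $i\in\mathcal U^{(k)}$,*
$$\bar N_i^{(k)}\,E\big|\hat\theta_i^{(k)}-\bar\theta_i^{(k)}\big|^2\le C(1+\Delta)^6\Lambda^{-2}.$$

*Proof.* Let $\xi=(\bar N_i^{(k)})^{1/2}|\hat\theta_i^{(k)}-\bar\theta_i^{(k)}|$. Theorem 4.1(ii) applies for $1\le x\le x_0=\Lambda/(2C_0)$. Let $\xi_0$ be its threshold at $x_0$. Integrating the tail gives $E\min(\xi,\xi_0)^2\le C(1+\Delta)^6\Lambda^{-2}$.

Both estimates are convex combinations of the observations, so $E\xi^4\le Cn^3$. Hence $E\xi^2\mathbf 1(\xi>\xi_0)\le Cn^{3/2}e^{-x_0/2}\le C\Lambda^{-2}$ when $C_1$ is large. □

**Corollary 4.3.** *Assume A1–A3 and K, and let $\theta_i\equiv\theta$.*

*(a) If $\eta_0=0$, $x\ge1$ and $\Lambda\ge C_1(x+\log n)$, then for all $i,k$,*
$$P\big(\bar N_i^{(k)}\mathcal K(\hat\theta_i^{(k)},\theta)>x+Cx^2/\Lambda\big)\le3e^{-x}.$$

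*(b) Let $n\to\infty$ with $\Lambda\ge C_1\log n$. Suppose that $k^*\to\infty$ and $\bar N_i^{(k^*-l)}/n\to1$ for every fixed $l$. Then $nE(\hat\theta_i-\bar Y)^2\to0$, where $\bar Y$ is the sample mean. In particular,*
$$nE(\hat\theta_i-\theta)^2\to1/I(\theta),\qquad \sqrt n\,(\hat\theta_i-\theta)\Rightarrow\mathcal N\big(0,1/I(\theta)\big).$$

The condition on $\bar N_i$ in (b) holds if $K_{\rm loc}$ is continuous at zero and the ratio of $h^{(k^*)}$ to the diameter of the design tends to infinity.

*Proof.* (a) Drop the indices. By Theorems 2.1 and 4.1(ii), with probability at least $1-3e^{-x}$,
$$\bar N\mathcal K(\bar\theta,\theta)\le x,\qquad |\hat\theta-\bar\theta|\le Cx^{3/2}\Lambda^{-1}\bar N^{-1/2}.$$
By (2.2), both estimates are then within $C(x/\bar N)^{1/2}\le r$ of $\theta$. The derivative bound in (2.1) gives $\bar N|\mathcal K(\hat\theta,\theta)-\mathcal K(\bar\theta,\theta)|\le Cx^2/\Lambda$.

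(b) Put $S_k=\sum_j\bar w_{ij}^{(k)}Y_j/\bar N_i^{(k)}$. Then $\bar\theta_i^{(k^*)}$ is a convex combination of the $S_{k^*-l}$, with coefficients at most $\eta_0^l$. Moreover,
$$nE(S_{k^*-l}-\bar Y)^2\le I(\theta)^{-1}\big(n/\bar N_i^{(k^*-l)}-1\big).$$
The right side tends to zero for fixed $l$ and is at most $C\nu_1^{-l}$. Since $\eta_0<\sqrt{\nu_1}$, Minkowski's inequality and dominated convergence give $nE(\bar\theta_i^{(k^*)}-\bar Y)^2\to0$. Now apply Corollary 4.2. □

Part (a) extends Theorem 2.1 to the data-driven weights, with the same leading constant. Becker and Mathé (2013, Proposition 3.1 of the preprint) derive a bound of this kind from their monotonicity assumption.

### 4.3 Oracle bound and rate of estimation

We now combine Theorem 4.1 with the stability argument of PS2006, Section 5.3. In this subsection the constants may also depend on $\nu,\nu_2,\nu_3,a$ and $d$.

**Theorem 4.4.** *Assume A1–A3 and K, and let $K_{\rm me}$ vanish on $(1,\infty]$. Fix $i$ and $k$. Suppose that $\bar N_i^{(l-1)}\le\nu\bar N_i^{(l)}$ for all $l$, with $\nu<1$, and that $\bar N_i^{(k)}\ge C_1\tau$.*

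*(a) Suppose A4 holds with $i\in\mathcal U^{(k)}$ and $\Lambda\ge C_1(\Delta^2+\log n)$. Then the final estimate satisfies*
$$P\big(\bar N_i^{(k)}|\hat\theta_i-\theta_i|^2>C\tau\big)\le1/n.$$

*(b) Let $0<\beta\le1$, $\check h=(L^2n/\log n)^{-1/(2\beta+d)}$ and $\check h/a<h^{(k)}\le\check h$. Suppose that for all design points $X_j,X_{j'}$ within distance $ah^{(k)}/(a-1)$ of $X_i$,*
$$|\theta_j-\theta_{j'}|\le L\rho(X_j,X_{j'})^\beta,\qquad \nu_2\le\bar N_j^{(k)}\big/\big(n|h^{(k)}|^d\big)\le\nu_3.$$
*If $\Lambda\ge C_1(1+\nu_3)\log n$ and $\tau=C_\tau\log n$, then*
$$P\Big(|\hat\theta_i-\theta_i|>C\,C_\tau^{1/2}L^{d/(2\beta+d)}(\log(n)/n)^{\beta/(2\beta+d)}\Big)\le1/n.$$

*Proof.* (a) Apply Theorem 4.1(i) with $x=1+\log n$. Since $y\le\tau$, it gives $|\hat\theta_i^{(k)}-\theta_i|\le C(\tau/\bar N_i^{(k)})^{1/2}$ with the required probability.

Let $l>k$ and suppose that $\hat\theta_i^{(l-1)}\in\Theta_{r/2}$. At step $l$, either $\eta_i=0$ or $\mathcal K(\tilde\theta_i^{(l)},\hat\theta_i^{(l-1)})\le\tau/\bar N_i^{(l)}$. In both cases, using (2.2) in the second,
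$$|\hat\theta_i^{(l)}-\hat\theta_i^{(l-1)}|\le C\nu^{(l-k)/2}(\tau/\bar N_i^{(k)})^{1/2}.$$
These bounds and the error at step $k$ sum to at most $C(\tau/\bar N_i^{(k)})^{1/2}$. This is at most $r/2$ when $C_1$ is large, so the induction continues up to $k^*$.

(b) For $l\le k$, let $\mathcal U^{(l)}$ index the points within distance $h^{(l+1)}+\dots+h^{(k)}$ of $X_i$. For $l>k$, let it be empty. Then A4 holds with $\Delta^2=\nu_3nL^2\check h^{2\beta+d}=\nu_3\log n$. Apply (a) and use $\bar N_i^{(k)}\ge\nu_2n(\check h/a)^d$. □

The case $\beta=1$ gives the rate of Theorem 5.8 in PS2006.

### 4.4 Separation

Suppose the design is partitioned into regions. The *restricted procedure* is the one in which $\bar w_{ij}^{(k)}$ is replaced by zero whenever $i$ and $j$ lie in different regions. The following reduction is in the spirit of Becker and Mathé (2013), but needs no assumption on the behavior of the estimates.

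**Corollary 4.5.** *Consider the Gaussian model with variance $\sigma^2$. Let $U_i^{(0)}=\{i\}$ and $K_{\rm me}\equiv1$. Let $K_{\rm st}$ satisfy K and vanish on $(A,\infty]$. Assume A1, and assume A2–A4 for the restricted weights with $\mathcal U^{(k)}=\{1,\dots,n\}$. Suppose that*
$$|\theta_i-\theta_j|>\sigma(1+\sqrt{2A})\sqrt\lambda$$
*whenever $i,j$ lie in different regions. If $x\ge1$ and $\lambda\ge C_1(x+\Delta^2+\log n)$, then with probability at least $1-e^{-x}$ the PS procedure coincides with the restricted one at every step.*

*Proof.* The value of $\tau$ plays no role, so take $\tau=\lambda$. On the event of Theorem 4.1(i) for the restricted procedure, all its errors are at most $\sigma\sqrt\lambda/2$. Also $N_i^{(k)}\ge1$. If the two procedures agree up to step $k-1$, every penalty between different regions therefore exceeds $A$. So they agree at step $k$. □

Thus the bounds of Theorem 4.1, with the restricted weights, hold right up to the edges.

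### 4.5 Necessity of a condition on the kernel

**Proposition 4.6.** *Let $K_{\rm st}(u)=\exp(-u^\gamma)$ with $0<\gamma<1$, and fix $B>\max\{1,\gamma/(1-\gamma)\}$. Let the $Y_i$ be Bernoulli with $\theta_i\equiv1/2$. There are designs and location kernels with*
$$\bar N_i^{(k-1)}/\bar N_i^{(k)}=4/5,\qquad \omega=1,\qquad N_0\ge\log^Bn,\qquad \bar N_i^{(k^*)}=n,$$
*for which the following holds. If $\lambda=C_\lambda\log n$ with any fixed $C_\lambda>0$, then for any $\tau$, $\eta_0$ and $K_{\rm me}$,*
$$P\Big(\hat\theta_i-\tfrac12\ge\tfrac18\log^{-B}n\ \text{ for all $i$ with }Y_i=1\Big)\to1.$$

So Corollary 5.3 of PS2006 becomes false if S0 is merely deleted. For $\gamma=1$, Theorem 4.1 applies to the same designs.

*Proof.* Put $\bar N^{(k)}=n(4/5)^{k^*-k}$, and choose $k^*$ so that $N_0=\bar N^{(0)}\in[\log^Bn,\frac54\log^Bn)$. Take the vertices of a regular simplex with unit edges as the design, and take $h^{(0)}>1$. Choose $K_{\rm loc}$ so that $\bar w_{ij}^{(k)}=p_k=(\bar N^{(k)}-1)/(n-1)$ for $i\ne j$.

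Let $f=\bar Y$, and suppose that $f\in[1/3,2/3]$. By symmetry, $\hat\theta_i^{(k)}$ takes one value $t_1^{(k)}$ on $\{i:Y_i=1\}$ and one value $t_0^{(k)}$ on $\{i:Y_i=0\}$. Fix $i$ with $Y_i=1$. Let $Q_k$ be the factor $K_{\rm st}$ that it assigns at step $k$ to the points with $Y_j=0$, and put $Q_0=1$. Direct calculation gives
$$\tilde\theta_i^{(k)}-f=\frac{(1-f)\{1-p_k+p_knf(1-Q_k)\}}{\tilde N_i^{(k)}},\qquad f\bar N^{(k)}\le\tilde N_i^{(k)}\le\bar N^{(k)}. \tag{4.1}$$
For $k=0$ this describes the initial estimate. Hence $t_1^{(k)}\ge f$ and, symmetrically, $t_0^{(k)}\le f$ for all $k$. Also $N_i^{(k)}\ge N_0/3$.

We claim that $t_1^{(k)}-f\ge1/(6N_0)$ for all $k$ when $n$ is large. For $k=0$ this follows from (4.1). Suppose it holds at step $k-1$. By Pinsker's inequality, the penalty defining $Q_k$ is at least $1/(54N_0\lambda)$. Since $p_kn\ge\bar N^{(k)}/2$, (4.1) gives
$$\tilde\theta_i^{(k)}-f\ge\frac{1-Q_k}{9}\ge\frac{(54N_0\lambda)^{-\gamma}}{18}\ge\frac1{6N_0}.$$
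The last inequality holds because $B(1-\gamma)>\gamma$. The memory step takes a convex combination, so it preserves the bound. Finally, $f-1/2=O_P(n^{-1/2})$. □

## 5 Some bounds for tree polynomials

Assume A1–A4. We consider finite rooted trees $t$. Each nonroot vertex $v$ has a parent $v^-$, a *level* $k_v\in\{0,\dots,k^*\}$ and an exponent $\alpha_v\in\{1/2,1\}$. Vertices with $\alpha_v=1/2$ are called *noisy*. Let $\deg t$ be their number, and let $|t|$ be the number of nonroot vertices.

The class $\mathcal T_k$ consists of the trees whose levels are at most $k$ and do not increase from parent to child. Define
$$T_t(i)=\sum_{\mathbf j}B_t(\mathbf j)\prod_{v\text{ noisy}}\varepsilon_{j_v},\qquad B_t(\mathbf j)=\prod_{v\ne{\rm root}}\bar w^{(k_v)}_{j_{v^-}j_v}\big(\bar N^{(k_v)}_{j_{v^-}}\big)^{-\alpha_v}.$$
The sum runs over all labelings $\mathbf j=(j_v)$ of the vertices by $1,\dots,n$ in which the root has label $i$. If $\deg t=0$, then $T_t\equiv1$.

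For $t\in\mathcal T_k$, give the root level $k$. The *gap* of a vertex is $g_v=k_v-\min\{k_w:w^-=v\}$, and is zero if $v$ has no children. For a parameter $s\ge1$, define the weight
$$W_k(t)=s^{\deg t}\,\omega^{3|t|}\,\nu_1^{-\sum_vg_v/2}\ \ge1,$$
where the sum includes the root.

**Lemma 5.1.** *Let $t\in\mathcal T_k$ have $q$ noisy vertices. Let $\pi$ be a partition of them into $|\pi|$ blocks, each of size at least two. Let $Z$ be the sum of $B_t(\mathbf j)$ over the labelings with root label $i$ that are constant on each block. Then*
$$Z\le N_0^{|\pi|-q/2}\,s^{-q}\,W_k(t).$$

*Proof.* Choose such a labeling at random, with probabilities $B_t(\mathbf j)/Z$. Let $\mathsf H$ denote entropy. For nonroot $v$ put
$$\ell_v=E\log\bar N^{(k_v)}_{j_{v^-}}\ge\log N_0\ge0.$$
All sums over $v$ below are over nonroot vertices. We have
$$\log Z=\mathsf H(\mathbf j)+\sum_vE\log\bar w^{(k_v)}_{j_{v^-}j_v}-\sum_v\alpha_v\ell_v. \tag{5.1}$$

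Identify the vertices within each block. This gives a connected multigraph with one edge $(v^-,v)$ for every nonroot $v$. Give this edge length $\ell_v$, and let $\mathcal S$ be a spanning tree of minimal length.

For random labels $\xi,\xi'$ with $\bar w^{(l)}_{\xi\xi'}>0$, Jensen's inequality gives
$$\mathsf H(\xi'\mid\xi)+E\log\bar w^{(l)}_{\xi\xi'}\le E\log\bar N^{(l)}_\xi.$$
For either orientation of the edge $(v^-,v)$, the right side is at most $\ell_v+2\log\omega$, by A3. Orient $\mathcal S$ away from the root and bound $\mathsf H(\mathbf j)$ by the chain rule along $\mathcal S$. The remaining terms $E\log\bar w$ in (5.1) are nonpositive. Thus
$$\log Z\le\sum_{v\in\mathcal S}\ell_v-\sum_v\alpha_v\ell_v+2|t|\log\omega. \tag{5.2}$$

For $y\ge0$, keep only the edges of the multigraph with length at most $y$. Let $\mathsf c(y)$ be the number of components not containing the root. By Kruskal's construction, $\mathcal S$ has exactly $\mathsf c(y)$ edges longer than $y$. Hence $\sum_{v\in\mathcal S}\ell_v=\int_0^\infty\mathsf c(y)\,dy$.

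Put $d_v=2\log\omega+g_v\log(1/\nu_1)$. By A2 and A3, every child $w$ of a nonroot vertex $v$ satisfies $\ell_w\ge\ell_v-d_v$. We claim that
$$\mathsf c(y)\le\sum_v\alpha_v\mathbf 1(\ell_v>y)+\frac12\sum_v\mathbf 1(\ell_v-d_v\le y<\ell_v). \tag{5.3}$$
It suffices to show that the vertices of each counted component contribute at least one to the right side. There are two cases.

- Suppose all its vertices have $\ell_v>y$. The component contains a vertex with $\alpha_v=1$ or a block of at least two noisy vertices. So the first sum receives at least one.
- Otherwise, among its vertices with $\ell_w\le y$, choose one of minimal depth in $t$. Its parent $v$ lies in the same component, so $v$ is not the root. By minimality, $\ell_v>y\ge\ell_w\ge\ell_v-d_v$. Thus $v$ contributes at least $1/2$ to each of the two terms.

This proves (5.3). For $y<\log N_0$ no edge is kept, and we have the exact value
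$$\mathsf c(y)=\sum_v\alpha_v\mathbf 1(\ell_v>y)-(q/2-|\pi|).$$
Integration gives
$$\sum_{v\in\mathcal S}\ell_v\le\sum_v\alpha_v\ell_v+\frac12\sum_vd_v-(q/2-|\pi|)\log N_0.$$
Substituting into (5.2) proves the lemma. □

A *field of step $k$* is a family $f=(f_i)_{i\in\mathcal U^{(k)}}$ of power series in $\varepsilon_1,\dots,\varepsilon_n$ with complex coefficients. Write $f_i\ll Q$ if each coefficient of $f_i$ is bounded in modulus by the corresponding coefficient of $Q$. Define
$$\|f\|_k=\inf\Big\{\sum_{t\in\mathcal T_k}c_tW_k(t):\ c_t\ge0,\ \ f_i\ll\sum_{t\in\mathcal T_k}c_tT_t(i)\ \text{ for all }i\in\mathcal U^{(k)}\Big\}.$$
This norm depends on $s$. It satisfies the triangle inequality. It bounds $|f_i(0)|$, and for a field of constants it equals $\max_i|f_i|$. Put $\vartheta=\sqrt{\nu_1}/4$ and
$$P_{ij}^{(k)}=\bar w_{ij}^{(k)}/\bar N_i^{(k)},\qquad A_{ij}^{(k)}=\bar w_{ij}^{(k)}/(\bar N_i^{(k)})^{1/2}.$$

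**Lemma 5.2.** *(a) We have $\|ff'\|_k\le\|f\|_k\|f'\|_k$. A field of step $k-1$, restricted to $\mathcal U^{(k)}$, satisfies $\|f\|_k\le\nu_1^{-1/2}\|f\|_{k-1}$.*

*(b) For $i\in\mathcal U^{(k)}$ and $j\in U_i^{(k)}$, let $\Phi_{ij}$ be a function of at most four variables. Suppose it is holomorphic and bounded by $\Gamma$ on the polydisc about zero with radii $r_l$. For the $l$th variable substitute either a field of step $k$ evaluated at $i$, or a field of step $k-1$ evaluated at $i$ or at $j$. Suppose that this field has norm at most $\vartheta r_l$ at its own step. Then*
$$\Big\|\sum_jP_{ij}^{(k)}\Phi_{ij}\Big\|_k\le4\omega^3\Gamma,\qquad \Big\|\sum_jA_{ij}^{(k)}\varepsilon_j\Phi_{ij}\Big\|_k\le4\omega^3s\Gamma.$$
*In particular, $\|\Phi\|_k\le4\omega^3\Gamma$ if $\Phi$ does not depend on $j$.*

*Proof.* (a) Identifying the roots of two trees multiplies their polynomials. The new root gap is the larger of the two root gaps, so the weights are submultiplicative. Passing from $W_{k-1}$ to $W_k$ increases only the root gap, and by at most one.

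(b) Each substituted field has a majorant $Q_l$ whose $W_k$-weight exceeds $r_l/4$ by an arbitrarily small amount at most. Cauchy's estimates give
$$\Phi_{ij}\ll\Gamma\prod_l(1-Q_l/r_l)^{-1}=\Gamma\,Q(i)\,Q'(j).$$
Here $Q$ and $Q'$ collect the factors evaluated at $i$ and at $j$. They are nonnegative combinations of tree polynomials. Since $(4/3)^4<4$, the product of their weights can be made at most $4$.

Now take $t\in\mathcal T_k$, turn its root into a vertex of level $k$, and attach this vertex to a new root. With exponent $1$, the new polynomial is $\sum_jP_{ij}^{(k)}T_t(j)$ and the weight is multiplied by $\omega^3$. With exponent $1/2$, it is $\sum_jA_{ij}^{(k)}\varepsilon_jT_t(j)$ and the weight is multiplied by $\omega^3s$. Apply this to the trees in $Q'$ and multiply by $Q$. □

Let $f_i^{[m]}$ be the homogeneous part of $f_i$ of degree $m$, evaluated at the actual noise. Put $s(y)=16e^2c_*\sqrt{3y}$.

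**Lemma 5.3.** *Let $1\le m\le y\le N_*/3$, $s=s(y)$ and $p=2\lceil y/(2m)\rceil$. Then for $i\in\mathcal U^{(k)}$,*
$$\big(E|f_i^{[m]}|^p\big)^{1/p}\le(8e)^{-m}\|f\|_k,\qquad P\big(|f_i^{[m]}|>8^{-m}\|f\|_k\big)\le e^{-y}.$$

*Proof.* Put $q=pm$, so that $y\le q\le3y\le N_*$. Take a majorant $\sum_tc_tT_t$ of $f$. Since $p$ is even, we can expand $|f_i^{[m]}|^p$ into monomials. This gives
$$E|f_i^{[m]}|^p\le\sum_{t_1,\dots,t_p}c_{t_1}\cdots c_{t_p}\sum_{\mathbf j}B_t(\mathbf j)\,\Big|E\prod_{v\text{ noisy}}\varepsilon_{j_v}\Big|.$$
Here each $t_l$ has degree $m$, and $t$ is obtained by identifying their roots.

Express the last expectation through joint cumulants. The noise is independent and centered. So a partition $\pi$ contributes only if it has no singletons and $\mathbf j$ is constant on each block. By (2.3) and Lemma 5.1, the sum over $\mathbf j$ is at most
$$s^{-q}W_k(t)\,c_*^q\sum_\pi q^{|\pi|-q/2}\prod_{S\in\pi}|S|!.$$
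In the non-Gaussian case we used $N_0\ge q$. In the Gaussian case only pairings contribute, and for them $|\pi|=q/2$.

Over all partitions into $l$ blocks, the sum of $\prod_S|S|!$ equals $\frac{q!}{l!}\binom{q-1}{l-1}\le q!\,2^q/l!$. The sum over $\pi$ is therefore at most $q^{-q/2}q!\,2^qe^q\le(2e\sqrt q)^q$. Since $W_k(t)\le\prod_lW_k(t_l)$,
$$E|f_i^{[m]}|^p\le(2ec_*\sqrt q/s)^q\,\|f\|_k^p\le(8e)^{-q}\|f\|_k^p.$$
Markov's inequality gives the second assertion. □

## 6 Proof of Theorem 4.1

### 6.1 The procedure as a system of equations

For each step $k$ and each $i\in\mathcal U^{(k)}$, introduce
$$u_i=(\bar N_i^{(k)})^{1/2}(\hat\theta_i^{(k)}-\theta_i),\qquad v_i=N_i^{(k)}/\bar N_i^{(k)},$$
and, for $k\ge1$,
$$a_i=1-\tilde N_i^{(k)}/\bar N_i^{(k)},\qquad b_i=(\bar N_i^{(k)})^{-1/2}\sum_jw_{ij}^{(k)}(Y_j-\theta_i).$$
We suppress the index $k$ and mark step $k-1$ by a prime. Put
$$\chi_i=(\bar N_i/\bar N_i')^{1/2},\qquad \delta_{ij}=\bar N_i^{1/2}(\theta_j-\theta_i),\qquad \bar b_i=\sum_j(A_{ij}\varepsilon_j+P_{ij}\delta_{ij}).$$
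Then $1\le\chi_i\le\nu_1^{-1/2}$, and $|\delta_{ij}|\le\Delta$ for $j\in U_i^{(k)}$. Further, let
$$\tilde u_i=\frac{b_i}{1-a_i},\qquad t_j'=\theta_j+u_j'(\bar N_j')^{-1/2},$$
$$\varphi_{ij}=1-K_{\rm st}\big(\lambda^{-1}v_i'\bar N_i'\,\mathcal K(t_i',t_j')\big),\qquad \psi_i=1-K_{\rm me}\big(\tau^{-1}\bar N_i\,\mathcal K(\theta_i+\tilde u_i\bar N_i^{-1/2},t_i')\big).$$
At step zero, $u_i=\bar b_i$ and $v_i=1$. At later steps the procedure reads
$$\begin{aligned}
a_i&=\sum_jP_{ij}\varphi_{ij},\\
b_i&=\bar b_i-\sum_j(A_{ij}\varepsilon_j+P_{ij}\delta_{ij})\varphi_{ij},\\
u_i&=(1-\eta_0)\tilde u_i+\eta_0\chi_iu_i'-(1-\eta_0)\psi_i(\tilde u_i-\chi_iu_i'),\\
v_i&=(1-\eta_0)(1-a_i)+\eta_0\chi_i^{-2}v_i'-(1-\eta_0)\psi_i(1-a_i-\chi_i^{-2}v_i').
\end{aligned}\tag{6.1}$$
By A4 this system is closed. It is also triangular: each unknown is an explicit function of earlier ones.

The normalized linear estimate $\bar u_i=\bar N_i^{1/2}(\bar\theta_i^{(k)}-\theta_i)$ satisfies $\bar u_i=\bar b_i$ at step zero, and afterwards
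$$\bar u_i=(1-\eta_0)\bar b_i+\eta_0\chi_i\bar u_i'. \tag{6.2}$$

Given $s\ge1$, put
$$q_0=\frac{\eta_0}{\nu_1}<1,\qquad V=\frac{2}{(1-q_0)\vartheta},\qquad R=\frac{4\omega^3(s+\Delta)}{(1-q_0)\vartheta},\qquad \kappa=\frac{R^2}{\Lambda}.$$
Assign to $a_i,b_i,u_i,v_i$ the *radii* $1/2,R,R,V$. Let $z\in\mathbb C^J$, $J\le8n^2$, list the unknowns of all steps, each divided by its radius. We write $|\cdot|$ for the maximum norm and for the associated operator norms.

From now on, replace $\mathcal K$ in (6.1) by its holomorphic extension, and the kernels by their power series. For $|z|\le1$, all arguments of $\mathcal K$ are within $2RN_0^{-1/2}$ of $\Theta$. By A2–A4, the two arguments in each occurrence of $\mathcal K$ differ by at most $CR\bar N_i^{-1/2}$. Suppose $\kappa$ is below a small constant. Then (2.1) and K show that $\varphi_{ij}$ and $\psi_i$ are holomorphic on $|z|\le1$, with
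$$|\varphi_{ij}|+|\psi_i|\le C\kappa,\qquad j\in U_i^{(k)}. \tag{6.3}$$
The whole system thus has the form $z=F(z,\varepsilon)$, where $F$ is holomorphic for $|z|\le1$ and affine in $\varepsilon$.

### 6.2 Expansion in the noise

We add a perturbation $\zeta\in\mathbb C^J$. It will give access to the inverse of the linearized system.

**Lemma 6.1.** *There is $c_0\in(0,1)$ such that the following holds if $\kappa\le c_0$ and $|\zeta|\le c_0$. The system $z=F(z,\varepsilon)+\zeta$ has a solution $z(\varepsilon,\zeta)$ that is holomorphic in both arguments for $\varepsilon$ near zero. At every step $k$, each of its fields $a,b,u,v$ has norm $\|\cdot\|_k$ at most $\vartheta$ times its radius. For $\zeta=0$,*
$$\|u-\bar u\|_k\le C(s+\Delta)^3/\Lambda. \tag{6.4}$$

*Proof.* We construct the unknowns in triangular order. The norm bounds place their values at $\varepsilon=0$ strictly inside the polydisc. So each subsequent composition is holomorphic near $\varepsilon=0$.

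Put $\kappa'=\kappa+|\zeta|$. The constants $C$ below do not depend on $k$, $s$ or $c_0$. At every step,
$$\|\bar b\|_k\le\omega^3s+\Delta\le(1-q_0)\vartheta R/4.$$
Together with $\vartheta V\ge2$, this settles step zero.

Suppose the bounds hold at step $k-1$. Lemma 5.2(b) and (6.3) give
$$\|a\|_k\le C\kappa',\qquad \|b-\bar b\|_k\le C\kappa'R.$$
For small $c_0$, these imply the required bounds for $a$ and $b$. They also give
$$\|\tilde u-b\|_k\le\|b\|_k\sum_{l\ge1}\|a\|_k^l\le C\kappa'R.$$

The two terms of (6.1) that contain $\psi_i$ are functions of $a_i,b_i,u_i',v_i'$. On the polydisc they are bounded by $C\kappa R$ and $C\kappa$, respectively. By Lemma 5.2(b), their norms obey bounds of the same form. Hence
$$\|u-(1-\eta_0)\bar b-\eta_0\chi u'\|_k\le C\kappa'R. \tag{6.5}$$
By Lemma 5.2(a), both $\|\eta_0\chi f\|_k$ and $\|\eta_0\chi^{-2}f\|_k$ are at most $q_0\|f\|_{k-1}$. Consequently, for small $c_0$,
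$$\|u\|_k\le\tfrac14(1-q_0)\vartheta R+q_0\vartheta R+C\kappa'R\le\vartheta R,$$
$$\|v\|_k\le1+q_0\vartheta V+C\kappa'\le\vartheta V.$$
This completes the induction.

For $\zeta=0$, (6.2) and (6.5) give
$$\|u-\bar u\|_k\le q_0\|u'-\bar u'\|_{k-1}+C\kappa R.$$
The difference vanishes at step zero, so (6.4) follows. □

### 6.3 From the expansion to the estimate

The Taylor series of $z(\varepsilon,0)$ need not converge at the actual noise. We show that a truncation nevertheless approximates the output of the procedure. Let $z^{[m]}$ be the homogeneous parts of this series, and let $\hat z$ be the vector computed by the procedure.

**Lemma 6.2.** *Let $M\ge C_2\log n$ be an integer, with $C_2$ sufficiently large. Let $s=s(M)$ and suppose that $\kappa\le c_0$. Then with probability at least $1-e^{-M/2}$,*
$$|\hat z|\le\frac34,\qquad \Big|\hat z-\sum_{m=0}^Mz^{[m]}\Big|\le2^{-M}.$$

*Proof.* Put $G(\varepsilon)=\partial_\zeta z(\varepsilon,0)$. Differentiating the perturbed system shows that, near $\varepsilon=0$,
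$$G(\varepsilon)=\big({\rm Id}-\partial_zF(z(\varepsilon,0),\varepsilon)\big)^{-1}. \tag{6.6}$$

We have $3M\le R^2\le N_*$. So Lemma 5.3 applies with $y=M$ to every coordinate of $z(\cdot,\zeta)$, for each $|\zeta|\le c_0$. These coordinates have norm at most $\vartheta\le1/4$. Cauchy's formula in one coordinate of $\zeta$ and Minkowski's inequality then bound the $L^p$ norm of each entry of $G^{[m]}$ by $(8e)^{-m}/c_0$, with $p$ as in that lemma.

Consider the event on which, for all $0\le m\le M$,
$$|z^{[m]}|\le\tfrac14\,8^{-m},\qquad |G^{[m]}|\le Jc_0^{-1}8^{-m},\qquad \max_j|\varepsilon_j|\le CM.$$
The bounds for $m=0$ are deterministic. By Markov's inequality and a union bound, the complement has probability at most
$$\{M(J+J^2)+2n\}e^{-M}\le e^{-M/2}.$$

Fix $\varepsilon$ in this event. For complex $\xi$ define
$$z_M(\xi)=\sum_{m=0}^M\xi^mz^{[m]},\qquad G_M(\xi)=\sum_{m=0}^M\xi^mG^{[m]}.$$
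For $|\xi|\le4$ we have $|z_M(\xi)|\le1/2$, and $|F(z,\xi\varepsilon)|\le C\sqrt n\,M$ on $|z|\le1$. By Cauchy's estimates, a number $H=Cn^2M\ge1$ bounds the norms of
$$G_M(\xi),\qquad z-F(z,\xi\varepsilon),\qquad {\rm Id}-\partial_zF(z,\xi\varepsilon),\qquad \partial_z^2F(z,\xi\varepsilon)$$
for $|\xi|\le4$ and $|z|\le3/4$. For large $C_2$ we have $H^22^{-M}\le1/8$.

The functions
$$E_1(\xi)=z_M(\xi)-F(z_M(\xi),\xi\varepsilon),$$
$$E_2(\xi)={\rm Id}-G_M(\xi)\big({\rm Id}-\partial_zF(z_M(\xi),\xi\varepsilon)\big)$$
are holomorphic for $|\xi|\le4$. By the equation for $z(\xi\varepsilon,0)$ and by (6.6), both are $O(\xi^{M+1})$ at zero. The Schwarz lemma gives
$$|E_1(1)|\le H4^{-M},\qquad |E_2(1)|\le2H^24^{-M}<1.$$
In particular, $G_M(1)$ is invertible.

Both $z_M(1)$ and $G_M(1)$ are real. On the closed real ball of radius $2^{-M}$ about $z_M(1)$, consider the map
$$\Psi(z)=z-G_M(1)\big(z-F(z,\varepsilon)\big).$$
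Its derivative has norm at most $2H^24^{-M}+H^22^{-M}\le1/2$. It moves the center by at most $H^24^{-M}\le2^{-M}/8$. So $\Psi$ is a contraction of this ball into itself. Its fixed point solves $z=F(z,\varepsilon)$ and satisfies $|z|\le3/4$.

It remains to identify this point with $\hat z$. Proceed in triangular order, and suppose the earlier coordinates agree. The arguments of $\mathcal K$ in the next equation are then real points of $\Theta_r$. The penalties are the true nonnegative ones, and they lie in the interval where the kernels equal their power series. So the next coordinate agrees as well. □

### 6.4 Completion of the proof

*Part (i).* Take $M=\lceil2x+C_2\log n\rceil$ and $s=s(M)$. Then $R^2\le Cy$, so $\kappa\le Cy/\Lambda\le c_0$ when $C_0$ is large. By Lemma 6.2, $|\hat z|\le1$ with probability at least $1-e^{-x}$.

On this event $|u_i|\le R$, which with (2.1) gives the two error bounds. The bound on the weights follows from (6.3). So does the last assertion, because
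$$N_i^{(k)}\ge\eta_i\tilde N_i^{(k)}=(1-\eta_0)(1-\psi_i)(1-a_i)\bar N_i^{(k)}.$$

*Part (ii).* Take $M=\lfloor c_1\Lambda\rfloor$. Choose $c_1$ small and then $C_0$ large. This ensures that $\kappa\le c_0$ for all $1\le s\le s(2M)$, that $6M\le N_*$, and that $M\ge2x+2+C_2\log n$.

Let $f=u-\bar u$ be the field in (6.4). Since $\bar u$ is affine in $\varepsilon$, Lemma 6.2 gives, with probability at least $1-e^{-x-1}$,
$$(\bar N_i^{(k)})^{1/2}|\hat\theta_i^{(k)}-\bar\theta_i^{(k)}|\le\sqrt\Lambda\,2^{-M}+\sum_{m=0}^M|f_i^{[m]}|. \tag{6.7}$$

The system (6.1) does not involve $s$, so neither does the series $f$. We may therefore use a different value of $s$ for each degree. Apply (6.4) and Lemma 5.3 with $s=s(x+m)$. They give
$$|f_i^{[m]}|\le C\,8^{-m}(x+m+\Delta^2)^{3/2}/\Lambda.$$
This holds surely for $m=0$, and with probability at least $1-e^{-x-m}$ for $1\le m\le M$.

Sum these bounds in (6.7) and use $\sqrt\Lambda\,2^{-M}\le C/\Lambda$. The result is at most $C(x+\Delta^2)^{3/2}/\Lambda$. The total probability of failure is at most $e^{-x}\{e^{-1}+(e-1)^{-1}\}<e^{-x}$. □

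## 7 Conclusion and outlook

For kernels analytic at zero, the PS procedure can reuse one sample at every step and keep its propagation and oracle properties. Under homogeneity the total effect of adaptation is of smaller order than the standard error, and the final estimate is efficient.

The constants in the thresholds have not been optimized, and the results do not justify a threshold that is independent of $n$. They also do not cover non-Gaussian models started from single observations, where uniform propagation can fail by Remark 4.1. Finally, Proposition 4.6 shows that a kernel which is only Hölder continuous at zero can destroy propagation. Whether finitely many derivatives suffice in place of analyticity remains open.
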